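\documentclass[10pt,a4paper]{article}

\usepackage{a4wide}
\usepackage{amsmath,amssymb}
\usepackage{theorem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
{\theorembodyfont{\upshape}
\newtheorem{remark}[theorem]{Remark}
}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\vep}{\varepsilon}
\newcommand{\cf}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Tail weight and parity determine the worst-case number of factors needed to preserve higher co-moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Covariances are unchanged when the observations are mixed by a rotation, and this symmetry lets a few random factors reproduce the covariances of any data set. Joint moments of higher order have no such symmetry. We determine how many factors they require.
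Fix an order $p\ge3$, let $s$ be the largest even integer not exceeding $p$, and consider $N$ centered time-series of length $d$ whose absolute moments of order $q$ are at most one, where $q\ge p$ and $q>s$.
Suppose that $\vep$ is small and that $N$ and $d/\log N$ exceed a fixed power of $1/\vep$. Then the worst-case number of linear factors needed to reproduce all joint moments up to order $p$ within $\vep$ is
$\vep^{-\gamma}\log N$ with $\gamma=\max\{2,\,q/(q-s)\}$, up to constants depending on $p$ and $q$.
The lower bound allows factors and loadings to be fitted to the data in any way. The upper bound is attained by random factors with nonlinear loadings.
As an application, coskewness has the same exponent as covariance exactly when $q\ge4$, and cokurtosis exactly when $q\ge8$. Under a fourth-moment bound alone, no power of $1/\vep$ suffices for cokurtosis.
\end{abstract}

\section{Introduction}

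\subsection{Moments in a high-dimensional space}
A centered time-series of length $d$ is a vector in $\R^d$, and a covariance is an inner product. Inner products do not depend on the choice of coordinates. A series whose variance comes from a single day is therefore no harder to describe than one whose variance is spread over all days: a rotation turns one into the other.

An average of products of three or more series does depend on the coordinates. It registers whether large values occur, and whether they occur on the same days. One may then expect the cost of a low-dimensional description to depend on how heavy the tails of the data are.

\subsection{Factor models and co-moments}
\citet{tlv} introduce the random factor model (RFM), which replaces a series $u$ by $Pu=aB^TBu$. Here $B$ is a Gaussian $k\times d$ matrix and $a=[k(k+d)]^{-1/2}$. For centered series $u,v$ with sample covariance $C_{u,v}$ and sample variances $\sigma_u^2,\sigma_v^2$, and for $d\ge4$, they prove
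\begin{equation}\label{eq:tlv}
\Prob\left[|C_{Pu,Pv}-C_{u,v}|\ge b\right]\le \frac{8}{kb^2}\,\sigma_u^2\sigma_v^2 .
\end{equation}
Thus $k$ factors give an error of order $k^{-1/2}$, whatever the tails are. They also report that the RFM captures the variation of volatility over time rather poorly.

Such features of the data appear in higher joint moments, or co-moments. \citet{hs} study the price of coskewness in equity returns. \citet{mz} impose factor structure on coskewness and cokurtosis for use in portfolio selection. \citet{cb} find strong nonlinear dependence that is left over after a linear factor model has been fitted. Equity returns also have power-law tails \citep{gmas}, so that only a few of their moments can be assumed to be of moderate size.

\subsection{Number of factors}
At second order the required number of factors is known. By the lemma of \citet{jl}, $O(\vep^{-2}\log N)$ dimensions preserve all inner products of $N$ unit vectors within $\vep$. \citet{ln} and \citet{ak} show that no map, linear or not, does better when $N$ exceeds a suitable power of $1/\vep$. \citet{jain} settles the remaining range of parameters.

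At higher order, an upper bound comes from resampling the days. A product of $p$ series with bounded $q$th moments has a bounded moment of order $q/p$. For $q>p$, the truncated mean \citep{bcl} therefore estimates all co-moments of order $p$ from
\begin{equation}\label{eq:sampling}
O\bigl(\vep^{-\max\{2,\,q/(q-p)\}}\log N\bigr)
\end{equation}
days, and each sampled day can serve as a factor. \citet{dllo} show that the underlying rate of mean estimation is optimal. Their bound does not restrict a factor model, which may be fitted after all the data have been seen. Indeed, for $p=2$ and $q<4$, random projection beats (\ref{eq:sampling}).

\subsection{Dimension reduction beyond second order}
The closest geometric results concern distances in $L_p$. \citet{esk} uses sampling to preserve $p$th powers of distances within $\vep$ in dimension $O(\vep^{-2}\log N)$, for functions whose pointwise maximum has bounded $L_p$ norm. Without such an assumption, linear maps cannot reduce the dimension by more than a constant factor when $p\ne2$ \citep{lmn,esk}.

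Nonlinear maps can do more. \citet{bg} preserve a bounded range of distances in logarithmic dimension for $1\le p\le2$, and \citet{oai} obtains dimension $N^{o(1)}$ at any fixed distortion greater than one for $1<p<\infty$. In the other direction, \citet{nr} prove that constant distortion in $\ell_p^k$, $p>2$, requires $k$ of order at least $(\log N)^{p/2-o(1)}$.

These results do not give the dependence on accuracy and tail weight that is sought here. A factor model also has more freedom than an embedding into $\ell_p^k$, because its factors may span any $k$-dimensional space of time-series.

\subsection{This study}
We ask how far the guarantee (\ref{eq:tlv}) can be extended to higher co-moments, if any choice of factors and loadings is allowed. For many long series, we find the worst-case number of factors up to a constant. The result covers every order $p\ge3$ and every finite $q\ge p$, except $q=p$ with $p$ even.

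The answer depends on the parity of $p$. At even orders $p\ge4$, no factor model improves on (\ref{eq:sampling}), so the advantage of random projection over resampling is special to $p=2$. At odd orders, (\ref{eq:sampling}) can be improved by replacing $q-p$ with $q-p+1$, and no further. To our knowledge, both statements are new.

Section 2 defines the problem and describes a random model that attains the optimal order. Section 3 treats coskewness and cokurtosis. Section 4 explains why no other model does better, and Section 5 discusses the scope of the results. The theorem and its proof are given in Appendix A.

\section{Factor models for co-moments}

\subsection{Notations}
The columns $x_1,\ldots,x_N$ of a matrix $X\in\R^{d\times N}$ are the time-series, and its rows are the days. The co-moments of order $r$ and the $q$-norms are
\begin{equation}
M_X(a_1,\ldots,a_r)=\frac1d\sum_{t=1}^d x_{a_1}(t)\cdots x_{a_r}(t),\qquad
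\|x_a\|_q^q=\frac1d\sum_{t=1}^d|x_a(t)|^q .
\end{equation}
Indices may be repeated. We call $X$ \emph{admissible} if every column has mean zero and satisfies $\|x_a\|_q\le1$. Rescaling the columns in this way amounts to measuring errors relative to the product of their $q$-norms, as (\ref{eq:tlv}) does for $q=2$. Table \ref{table:1} lists the parameters. Positive constants $c,C$ depend only on $p$ and $q$ and may change from line to line.

\begin{table}[ht]
\begin{center}
\begin{tabular}{|l|l|}
\hline
Parameter & Meaning\\
\hline
$d$, $N$, $k$ & Numbers of days, series and factors\\
$p$ & Highest order of the co-moments to be preserved\\
$s$ & Largest even integer not exceeding $p$\\
$q$ & Order of the absolute moment assumed to be bounded\\
$\vep$ & Permitted error in each co-moment\\
\hline
\end{tabular}
\end{center}
\caption{Parameters of the problem.}\label{table:1}
\end{table}

\subsection{Linear factor models}
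A $k$-factor model is a matrix $Y=FL^T$ with factors $F\in\R^{d\times k}$ and loadings $L\in\R^{N\times k}$, that is, a matrix of rank at most $k$. Let $K_{p,q}(N,d,\vep)$ be the least $k$ such that every admissible $X$ has a $k$-factor model $Y$ with centered columns and
\begin{equation}
|M_Y(a_1,\ldots,a_r)-M_X(a_1,\ldots,a_r)|\le\vep
\qquad\text{for all } r\le p \text{ and all } a_1,\ldots,a_r .
\end{equation}
Assume that $p\ge3$, $p\le q<\infty$ and $q>s$. Theorem \ref{th:main} states that
\begin{equation}\label{eq:law}
c\,\vep^{-\gamma}\log N\le K_{p,q}(N,d,\vep)\le C\vep^{-\gamma}\log N,
\qquad \gamma=\max\Bigl\{2,\frac{q}{q-s}\Bigr\},
\end{equation}
whenever $\vep\le c$, $N\ge\vep^{-C}$ and $d\ge\vep^{-C}\log N$.

\subsection{Random scenario model}

\subsubsection{Definition}
Take $k$ vectors in $\R^N$, called scenarios, with prescribed probabilities. Assign a scenario to each of the $d$ days independently. Let the $j$th factor be the centered indicator of the days that received scenario $j$, and let the $j$th column of $L$ be that scenario.

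The probabilities that we use do not depend on the data, and hence neither do the factors. The loadings of a series are computed from that series and from random numbers shared by all series. The RFM has these two properties as well. Unlike the loadings of the RFM, ours are nonlinear functions of the series.

\subsubsection{Even orders}
For even $p$, the scenarios are randomly drawn rows of $X$, with entries larger than $U=\vep^{-1/(q-s)}$ in absolute value replaced by zero. This is the resampling behind (\ref{eq:sampling}).

\subsubsection{Odd orders}
For odd $p$, the same scenarios take care of the orders up to $s=p-1$. They can miss a substantial part of a co-moment of order $p$, which comes from days on which all $p$ series are large.

To recover this part, we sample the days at a sequence of increasing rates. A series takes part in the $j$th sample, $j\ge1$, only on days when its size is at least $2^j$. Each series then takes part in few draws, although different series use different ones. Random phases allow all these draws to be added into a small number of scenarios.

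A day can be seen in several samples, so the repeated contributions have to be subtracted. Parity enters at this point. For odd $p$, changing the sign of a scenario changes the sign of all its contributions of order $p$. For even $p$ it changes none of them.

Sampling by levels is used for frequency moments by \citet{iw}, and roots of unity are used as random phases by \citet{gan}. The sum of differences resembles the multilevel Monte Carlo method \citep{giles}. We combine these devices so that the result is the moment array of an actual factor model, with no logarithmic loss in $k$.

\subsection{Comparison of factor models}
The gain at odd orders cannot be obtained by choosing the days more carefully. Consider $n$ series on $3n$ days. Each takes the values $n^{1/q}(1,-\frac12,-\frac12)$ on three days of its own and vanishes otherwise. These data are admissible, and the $p$th moment of each series is at least $n^{p/q-1}/4$. If this exceeds $\vep$, a model made of reweighted rows of $X$ needs a row for every series. Such models thus need at least $c\,\vep^{-q/(q-p)}$ factors, and for $q=p$ and $\vep<1/4$ they may need one factor per series.

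\section{Application to coskewness and cokurtosis}
Table \ref{table:2} gives the exponent $\gamma$ of (\ref{eq:law}) for the first few orders. In the stated range of parameters, the best worst-case error with $k$ factors is of order $(\log N/k)^{1/\gamma}$.

\begin{table}[ht]
\begin{center}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
 & $q=3$ & $q=4$ & $q=5$ & $q=6$ & $q\ge8$\\
\hline
Coskewness, $p=3$ & $3$ & $2$ & $2$ & $2$ & $2$\\
Cokurtosis, $p=4$ & & $\infty$ & $5$ & $3$ & $2$\\
Fifth order, $p=5$ & & & $5$ & $3$ & $2$\\
\hline
\end{tabular}
\end{center}
\caption{The optimal exponent of $1/\vep$. The entry $\infty$ means that no finite exponent suffices.}\label{table:2}
\end{table}

\subsection{Coskewness}
If fourth moments are bounded, covariances and coskewnesses together need only $O(\vep^{-2}\log N)$ factors. Resampling has exponent $4$ under this assumption, and it needs sixth moments to reach exponent $2$. If only third moments are bounded, the optimal exponent is $3$.

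\subsection{Cokurtosis}
For cokurtosis the exponent $2$ requires eighth moments, and the exponent diverges as $q$ decreases to $4$. Corollary \ref{th:coroll} gives the corresponding statement for a single co-moment. If $4\le q<8$, no random $k$-factor model satisfies a fourth-order version of (\ref{eq:tlv}) for all admissible data, whatever constant replaces $8$.

\section{Universality of the lower bound}
Two obstructions give the lower bound. Both use only the co-moments of order exactly $p$, and neither assumes anything about how the model was obtained.

\subsection{Counting}
A single series can carry $n$ independent choices among $J$ alternatives. We arrange for each choice to be readable from a co-moment with $p-1$ test series. A volume argument in the spirit of \citet{ln} then gives $k\ge cn\log J$. The choices can be read at accuracy $\vep$ for $n$ as large as $c\vep^{-2}$ or $c\vep^{-q/(q-p+1)}$. This matches the upper bound at odd orders.

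\subsection{Positivity}
At even orders there is a stronger obstruction. If a homogeneous polynomial of degree $p/2$ vanishes on the data, then its mean square in the model is small. For $p\ge4$, such polynomials can express that two series are never active on the same day, and that one series is the sum of two others.

We apply these relations along a binary tree of events. They force the days of the model to split into $n$ disjoint sets, and a typical set uses up at least $c\log N$ dimensions of the factor space. The errors grow geometrically with the depth, and they remain small until $n$ is of order $\vep^{-q/(q-p)}$.

Recursive examples are familiar from lower bounds in $\ell_1$ \citep{bc,regev}, and Walsh functions are used against linear maps by \citet{lmn}. In our proof the tree supplies enough approximate linearity for Walsh functions to be used against an arbitrary model.

\section{Discussion}

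\subsection{Randomness of factors}
In the worst case, fitting the factors to the data saves only a constant multiple in $k$. In this sense the case for random factors made by \citet{tlv} extends to higher orders. The rate $k^{-1/2}$ extends only when $q\ge2s$. Independent idiosyncratic terms do not change this conclusion (Remark \ref{th:idio}).

\subsection{Scope of the bounds}
The results concern the worst admissible data set, and a particular market may need far fewer factors. We have not optimized the constants or the thresholds on $N$ and $d$, and we make no numerical claim for any equity index. For even $p=q$ we prove only that no power law holds.

The scenario model reproduces co-moments and does not track individual observations. At odd orders it relies on cancellation between rare large values, so its absolute moments of order $p$ may be much larger than those of the data.

\appendix

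\section{Accuracy of factor models at higher orders}

\begin{theorem}\label{th:main}
Let $p\ge3$ be an integer, let $s=2\lfloor p/2\rfloor$, and let $q$ be a real number with $q\ge p$ and $q>s$. Set $\gamma=\max\{2,q/(q-s)\}$. There are $c,C>0$, depending only on $p$ and $q$, with the following properties.
\begin{enumerate}
\item If $0<\vep\le c$, $N\ge2$ and $d\ge\vep^{-C}\log N$, then $K_{p,q}(N,d,\vep)\le C\vep^{-\gamma}\log N$. For every admissible $X$, a random scenario model attains this bound with probability at least $1/2$.
\item If in addition $N\ge\vep^{-C}$, there is an admissible $X\in\R^{d\times N}$ such that every matrix whose co-moments of order $p$ are within $\vep$ of those of $X$ has rank at least $c\,\vep^{-\gamma}\log N$.
\item If $p$ is even, then for every $k\ge1$ there is an admissible $X$, of a size depending on $k$, such that every random matrix $Y$ of the same size and of rank at most $k$ satisfies
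\[
\max_{a_1,\ldots,a_p}\E\,|M_Y(a_1,\ldots,a_p)-M_X(a_1,\ldots,a_p)|\ge c\,k^{-(1-p/q)} .
\]
\end{enumerate}
\end{theorem}

The theorem limits the possible extensions of (\ref{eq:tlv}) as follows.

\begin{corollary}\label{th:coroll}
Let $p\ge4$ be even.
\begin{enumerate}
\item If $p\le q<2p$, there is no constant $C'$ such that, for every $k$, every admissible $X$ has a random $k$-factor model $Y$ with
$\Prob[|M_Y-M_X|\ge b]\le C'/(kb^2)$ for each co-moment of order $p$ and each $b>0$.
\item There are no constants $C',\gamma'$ such that $K_{p,p}(N,d,\vep)\le C'\vep^{-\gamma'}\log N$ for all $N\ge2$, $d\ge1$ and $0<\vep<1$.
\end{enumerate}
\end{corollary}

\noindent{\it Proof of the Corollary:}\ \
Data that are admissible for some $q$ are admissible for all smaller $q$. In the first item we may therefore assume that $p<q<2p$. Integrating the tail bound over $b$ gives $\E|M_Y-M_X|\le2\sqrt{C'/k}$. Since $1-p/q<1/2$, this contradicts item 3 of the Theorem for large $k$. For the second item, apply item 2 of the Theorem with $q>p$ so close to $p$ that $q/(q-p)>\gamma'$. \hfill$\square$

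\medskip

\noindent{\it Proof of the Theorem:}\ \
We regard a matrix as the random vector given by a uniformly chosen row. Its co-moments are then expectations, and its rank is the dimension of the span of the $N$ coordinates. We work with general random vectors and use the following observation to return to matrices.

\paragraph{Step 1: From distributions to samples.}
Let $\xi\in\R^N$ be a centered random vector with $|\xi_a|\le B$, where $B\ge1$. Suppose that
\begin{equation}\label{eq:length}
d\ge CB^{2q}\vep^{-2}\log N .
\end{equation}
Form a matrix from $d$ independent copies of $\xi$ and center its columns. With probability at least $5/6$, its co-moments of order at most $p$ and its absolute $q$th moments are all within $\vep$ of those of $\xi$.

Indeed, there are at most $(p+1)N^p$ such quantities. By Hoeffding's inequality and a union bound, before centering they deviate by at most $CB^q\sqrt{\log N/d}$, and the column means are at most $CB\sqrt{\log N/d}$ in absolute value. Centering changes each quantity by at most $CB^{q-1}$ times the latter bound.

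\paragraph{Step 2: The upper bound up to order $s$.}
Let $X$ be admissible and $\vep\le1/2$. It suffices to obtain error $C\vep$, since $\vep$ can be rescaled at the end. Put
\[
U=\vep^{-1/(q-s)},\qquad \Theta=U^{\max\{2s-q,\,0\}},\qquad k=\lceil C\vep^{-\gamma}\log N\rceil .
\]
Then $\Theta/\vep^2=\vep^{-\gamma}$ and $U^s/\vep\le\vep^{-\gamma}$.

We use Bernstein's inequality in the following form \citep[Section 2.8]{blm}. If $\E|W|^l\le\frac12\,l!\,v\,b^{l-2}$ for all integers $l\ge2$, then the average of $k$ independent copies of $W$ differs from $\E W$ by more than $\vep$ with probability at most $2\exp(-k\vep^2/(2v+2b\vep))$. Hence, if
\begin{equation}\label{eq:bern}
\E|W|^l\le C\,l!\,\Theta\,(CU^s)^{l-2}\qquad\text{for all } l\ge2,
\end{equation}
this probability is at most $2\exp(-ck\vep^{\gamma})$. With our choice of $k$, it is at most $1/(6pN^p)$.

Let $x$ be a random row of $X$, and set $\bar x_a=x_a\cf{|x_a|\le U}$. Fix indices $a_1,\ldots,a_r$ with $r\le s$. Put $W=\prod_i\bar x_{a_i}$ and $m=\max_i|x_{a_i}|$, so that $\E m^q\le p$. Then
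\[
|\E W-M_X(a_1,\ldots,a_r)|\le\E\bigl[m^r\cf{m>U}\bigr]\le pU^{s-q}=p\vep .
\]
Moreover, $|W|\le U^s$ and $\E W^2\le\E\min\{m,U\}^{2r}\le1+p\Theta$, which gives (\ref{eq:bern}).

Draw $k$ independent copies $\bar x^{1},\ldots,\bar x^{k}$ of $\bar x$. With probability at least $5/6$, the uniform distribution on them has all co-moments of order at most $s$ within $(p+1)\vep$ of those of $X$. For even $p$, let $\xi$ have this distribution.

\paragraph{Step 3: The upper bound at odd order.}
Now let $p=s+1$. Put $\lambda_a(t)=\max\{1,|x_a(t)|\}$, so that $\|\lambda_a\|_q^q\le2$. On the pairs $(t,j)$ with $1\le t\le d$ and $j=0,1,\ldots$, define the measure $\mu(t,j)=2^{jq}/d$ and the functions
\begin{equation}
z_a(t,j)=2^{-jq/p}x_a(t)\cf{2^j\le\lambda_a(t)\le2^jU},\qquad
z_a'(t,j)=z_a(t,j)\cf{\lambda_a(t)\ge2^{j+1}} .
\end{equation}

Fix $a_1,\ldots,a_p$. For each $t$, let $\Lambda(t)=\max_i\lambda_{a_i}(t)$, and define $j(t)$ by $2^{j(t)}\le\min_i\lambda_{a_i}(t)<2^{j(t)+1}$. The difference $\prod_iz_{a_i}-\prod_iz'_{a_i}$ vanishes at $(t,j)$ unless $j=j(t)$ and $\Lambda(t)\le2^jU$. In that case it equals $2^{-jq}\prod_ix_{a_i}(t)$. On a day with $\Lambda(t)>2^{j(t)}U$, the inequality $q-s\ge1$ gives
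\[
\prod_i|x_{a_i}(t)|\le2^{j(t)+1}\Lambda(t)^s\le\frac{2^{j(t)+1}}{(2^{j(t)}U)^{q-s}}\,\Lambda(t)^q\le2\vep\Lambda(t)^q .
\]
Averaging over $t$ yields
\begin{equation}\label{eq:levels}
\Bigl|\int\Bigl(\prod_iz_{a_i}-\prod_iz'_{a_i}\Bigr)d\mu-M_X(a_1,\ldots,a_p)\Bigr|\le4p\vep .
\end{equation}

We next check that
\begin{equation}\label{eq:zbounds}
|z_a|\le U,\quad |z_a-z_a'|\le2,\quad \mu(z_a\ne0)\le4,\quad
\int|z_a|\,d\mu\le C,\quad\int|z_a|^{2s}d\mu\le C\Theta .
\end{equation}
The first two bounds follow from $|z_a|\le2^{-j}\lambda_a$. The third follows from $\sum_{2^j\le\lambda}2^{jq}\le2\lambda^q$. For $l>0$ we have
\[
\int|z_a|^ld\mu\le\frac1d\sum_t\lambda_a(t)^q\sum_{j:\ 1\le2^{-j}\lambda_a(t)\le U}\bigl(2^{-j}\lambda_a(t)\bigr)^{l-q} .
\]
The inner sum is geometric. It is at most $C$ for $l<q$ and at most $CU^{l-q}$ for $l>q$. Taking $l=1$ and $l=2s$ proves the last two bounds, unless $2s=q$. In that case $q>p$, and directly $\int|z_a|^qd\mu\le\sum_j2^{jq(1-q/p)}\le C$.

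Take a Poisson point process of intensity $\mu$. Give each point an independent mark $\alpha$, uniform on the $p$th roots of unity. Summing over the points, define
\[
Z_a=\sum\alpha z_a,\qquad Z_a'=\sum\alpha z_a',\qquad A_a=\sum|z_a| .
\]
Only finitely many terms are non-zero. When $\prod_{i=1}^pZ_{a_i}$ is expanded, a term has zero expectation over the marks unless all its $p$ factors come from the same point. Therefore $\E\prod_iZ_{a_i}=\int\prod_iz_{a_i}d\mu$, and likewise for $Z'$. Thus the integral in (\ref{eq:levels}) is the expectation of
\[
W_0=\re\Bigl(\prod_iZ_{a_i}-\prod_iZ'_{a_i}\Bigr).
\]

Let $S$ be the union of the supports of the $z_{a_i}$. We may assume that $S$ is not empty, since otherwise $W_0=0$. The number $\nu$ of points in $S$ is Poisson distributed with mean $\mu(S)\le4p$. Put $A=\max_iA_{a_i}$. Since $|Z_{a_i}-Z'_{a_i}|\le2\nu$, replacing the factors one at a time gives $|W_0|\le2p\nu A^s$.

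Given $\nu$, the points in $S$ are independent with law $\mu/\mu(S)$. Also $A_{a_i}^{2s}\le\nu^{2s-1}\sum|z_{a_i}|^{2s}$. Consequently,
\begin{equation}\label{eq:tilt}
\E\bigl[e^\nu A^{2s}\bigr]\le\frac{\E[e^\nu\nu^{2s}]}{\mu(S)}\sum_i\int|z_{a_i}|^{2s}d\mu\le C\Theta .
\end{equation}
In particular, $\E W_0^2\le C\Theta\le CU^{2s}$.

By convexity, $U^{z/U}-1\le z$ for $0\le z\le U$. Hence
\[
\E\,U^{A_a/U}=\exp\int\bigl(U^{|z_a|/U}-1\bigr)d\mu\le C,
\]
and Markov's inequality gives $\Prob[A>2qU]\le CU^{-2q}$. Define $\tilde Z_a$ and $\tilde Z_a'$ by multiplying $Z_a$ and $Z_a'$ by $\cf{A_a\le2qU}$, and put
\[
W=\re\Bigl(\prod_i\tilde Z_{a_i}-\prod_i\tilde Z'_{a_i}\Bigr)=W_0\cf{A\le2qU} .
\]
By the Cauchy--Schwarz inequality, $|\E W-\E W_0|\le CU^{s-q}=C\vep$. Since $\nu^l\le l!\,e^\nu$, we also have
\[
\E|W|^l\le(2p)^l(2qU)^{s(l-2)}\,l!\,\E\bigl[e^\nu A^{2s}\bigr].
\]
Together with (\ref{eq:tilt}), this proves (\ref{eq:bern}). Take $k$ independent copies of the marked process. With probability at least $5/6$, the average of the $k$ values of $W$ is within $C\vep$ of $M_X(a_1,\ldots,a_p)$ for every choice of indices.

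It remains to turn these averages into co-moments. For odd $p$ and complex $w_1,\ldots,w_p$,
\begin{equation}\label{eq:roots}
\re\prod_{i=1}^pw_i=\frac{2^{p-1}}{p}\sum_{\alpha^p=1}\prod_{i=1}^p\re(\alpha w_i).
\end{equation}
To see this, write $\re(\alpha w)=(\alpha w+\alpha^{-1}\bar w)/2$ and expand. A term with $l$ conjugated factors survives the sum only if $p$ divides $2l$, that is, if $l=0$ or $l=p$.

Let $\kappa=(2^{p-1}/p)^{1/p}$. Form a list $\mathcal L$ of $(2p+1)k$ vectors in $\R^N$. It consists of $\kappa\re(\alpha\tilde Z)$ and $-\kappa\re(\alpha\tilde Z')$, for each root $\alpha$ and each copy of the process, together with $-\bar x^1,\ldots,-\bar x^k$. All entries are at most $CU$ in absolute value. Since $p$ is odd, (\ref{eq:roots}) shows that
\begin{equation}\label{eq:list}
\frac1k\sum_{l=1}^k\prod_i\bar x^{\,l}_{a_i}+\frac1k\sum_{v\in\mathcal L}\prod_iv_{a_i}
\end{equation}
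is exactly the average of the $k$ values of $W$.

Set $\beta=U^{-pq}\le\vep$ and define $\xi$ as follows. With probability $1-\beta$, it is $(1-\beta)^{-1/p}$ times a uniformly chosen $\bar x^l$. With probability $\beta$, it is $((2p+1)/\beta)^{1/p}$ times a uniformly chosen member of $\mathcal L$. Its co-moments of order $p$ are given by (\ref{eq:list}). At an order $r\le s$, the first part contributes $(1-\beta)^{1-r/p}$ times the co-moment of Step 2. The second part contributes at most $C\beta^{1/p}U^s=C\vep$ in absolute value.

For either parity, we now have a random vector $\xi$ with at most $(2p+2)k$ scenarios and with entries at most $CU^{q+1}$ in absolute value. Its co-moments of order at most $p$ are within $C\vep$ of those of $X$. They are therefore bounded by $C$, and its means are bounded by $C\vep$. Centering $\xi$ thus changes the co-moments by at most $C\vep$. We apply Step 1 to the centered vector; condition (\ref{eq:length}) follows from $d\ge\vep^{-C}\log N$. The outcome is the random scenario model of Section 2.3. Each of the at most three random stages fails with probability at most $1/6$. This proves item 1.

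\paragraph{Step 4: The lower bound by counting.}
In this step and the next, the data are a random vector $\xi$ with $\E|\xi_a|^q\le1$, not necessarily centered. A \emph{model} is a family of random variables on a finite probability space whose co-moments of order $p$ are within $\vep$ of those of $\xi$. We denote its linear span by $V$ and suppose that $\dim V\le k$.

Let $J\ge n\ge1$ and $R=nJ^2$. Consider the matrices $H$ with entries in $\{0,1\}$, with $R$ rows, and with columns indexed by $(i,b)\in\{1,\ldots,n\}\times\{1,\ldots,J\}$, in which each row has exactly one entry $1$ for each $i$. We claim that one of them has the property
\begin{equation}\label{eq:H}
\max_{a,i,b}|\tilde H_{a,ib}-H_{a,ib}|\le\tfrac18\quad\Longrightarrow\quad\operatorname{rank}\tilde H\ge\tfrac15\,n\log J .
\end{equation}

Let $r$ be the least integer such that each of these $J^{nR}$ matrices has such an approximation $\tilde H$ of rank at most $r$. Then $1\le r\le J^2$. Among the rows of $\tilde H$, choose a basis of the row space that spans the largest volume. By Cramer's rule, every row is a combination of the basis with coefficients in $[-1,1]$. Round the entries of the basis to multiples of $1/(8r)$. Every row of $H$ is then within $1/4$, in the maximum norm, of the span of the rounded basis. There are at most $(11r)^{rnJ}$ possible spans.

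Fix one span. Distinct $0$--$1$ vectors within $1/4$ of it give points of the span that have norm at most $5/4$ and are at least $1/2$ apart. Comparing volumes, there are at most $6^r$ of them. Hence $J^{nR}\le(11r)^{rnJ}6^{rR}$, so that
\[
n\log J\le r\Bigl(\frac{\log(11J^2)}{J}+\log6\Bigr)\le5r .
\]
This proves the claim.

Fix $H$ satisfying (\ref{eq:H}). Let $\sigma_{ib}$ be independent symmetric signs, and let $\omega$ be independent of them and uniform on $\{1,\ldots,n\}$. We use two data sets, each consisting of series $e_i$, $f_{ib}$ and $g_a$:
\begin{align*}
&\text{(i)} & e_i&=1, & f_{ib}&=\sigma_{ib}, & g_a&=(qn)^{-1/2}\sum_{i,b}H_{a,ib}\,\sigma_{ib};\\
&\text{(ii)} & e_i&=n^{1/q}\cf{\omega=i}, & f_{ib}&=e_i\sigma_{ib}, & g_a&=\sum_{i,b}H_{a,ib}\cf{\omega=i}\sigma_{ib}.
\end{align*}
All $q$-norms are at most one. For $g_a$ in (i), this is Khintchine's inequality $\|\sum_{i=1}^n\sigma_i\|_q\le\sqrt{qn}$. In both cases,
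\[
\E\bigl[g_af_{ib}e_i^{p-2}\bigr]=\phi\,H_{a,ib},
\]
with $\phi=(qn)^{-1/2}$ in (i) and $\phi=n^{(p-1)/q-1}$ in (ii).

The corresponding matrix of co-moments of a model has rank at most $k$, because its $a$th row depends linearly on an element of $V$. If $\phi\ge8\vep$, then (\ref{eq:H}) gives $k\ge\frac15n\log J$. Take the largest such $n$ and put $J=\lfloor(N/3)^{1/3}\rfloor$. For $\vep\le c$ and $N\ge\vep^{-C}$ we have $J\ge n\ge1$, and there are at most $3J^3\le N$ series. The better of the two data sets gives
\begin{equation}\label{eq:count}
k\ge c\,\vep^{-\max\{2,\ q/(q-p+1)\}}\log N .
\end{equation}

\paragraph{Step 5: The lower bound at even order.}
Let $p\ge4$ be even, and put $\theta=1-p/q>0$. For an integer $D\ge1$, define
\[
n=2^D,\qquad\delta_j=\vep\,2^{j\theta},\qquad\eta=5\sum_{j=0}^D\sqrt{\delta_j}\le C\sqrt{\vep n^\theta}.
\]
Choose the largest $D$ for which $\eta\le10^{-5}$. For $\vep\le c$ it exists, and $n$ is within constant multiples of $\vep^{-1/\theta}$. Note that $\delta_j\le\eta$ for all $j\le D$.

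Let $\omega$ be uniform on $\{0,1\}^D$, and let $\sigma_1,\ldots,\sigma_J$ be symmetric signs, all independent. For a binary word $v$ of length $|v|\le D$, let $I_v$ be the indicator that $\omega$ begins with $v$. Words of length $D$ are called leaves. For $h\in\{0,1\}^D$, let $\chi_h(\omega)=(-1)^{h\cdot\omega}$. The data consist of the series
\begin{equation}\label{eq:tree}
2^{|v|/q}I_v\qquad\text{and}\qquad2^{|v|/q}I_v\,\chi_h\,\sigma_b ,
\end{equation}
where only $h=0$ is included if $v$ is a leaf. Each has $q$-norm one. There are at most $4n^2J$ series, which is at most $N$ if $J=\lfloor\sqrt N\rfloor$ and $N\ge\vep^{-C}$.

Given a model, multiply the variables that represent (\ref{eq:tree}) by $2^{-|v|/q}$, and call the results $r_v$ and $y_{v,h,b}$. For a leaf $v$, set $y_{v,h,b}=\chi_h(v)y_{v,0,b}$. These elements of $V$ represent $I_v$ and $I_v\chi_h\sigma_b$. A product of $p$ of them, all with words of length at least $j$, has the correct expectation up to an error
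\begin{equation}\label{eq:depth}
\vep\,2^{-jp/q}=2^{-j}\delta_j .
\end{equation}
From now on, norms and inner products are those of $L_2$ on the probability space of the model.

Put $\rho_v=r_v^{p/2-1}$. Fix $h$ and $b$, and write $y_v=y_{v,h,b}$. For $|v|=j<D$, consider
\[
\Delta_v=\rho_vy_v-\rho_{v0}y_{v0}-\rho_{v1}y_{v1},\qquad\rho_{v0}y_{v1},\qquad\rho_{v1}y_{v0} .
\]
These are homogeneous polynomials of degree $p/2$. Since $p/2-1\ge1$, the same polynomials vanish identically on the data. Expanding their squares and using (\ref{eq:depth}), we obtain
\begin{equation}\label{eq:relations}
\|\Delta_v\|^2\le9\cdot2^{-j}\delta_j,\qquad\|\rho_{v0}y_{v1}\|^2+\|\rho_{v1}y_{v0}\|^2\le2\cdot2^{-j}\delta_j .
\end{equation}

We partition the probability space of the model along the tree. Let $\Omega_\emptyset$ be the whole space, and put
\[
\Omega_{v0}=\Omega_v\cap\{|r_{v0}|\ge|r_{v1}|\},\qquad\Omega_{v1}=\Omega_v\setminus\Omega_{v0} .
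\]
These sets do not depend on $h$ or $b$. Define $G_j=\sum_{|v|=j}\mathbf 1_{\Omega_v}\rho_vy_v$. On $\Omega_{v0}$ we have
\[
|G_j-G_{j+1}|=|\Delta_v+\rho_{v1}y_{v1}|\le|\Delta_v|+|\rho_{v0}y_{v1}| ,
\]
and on $\Omega_{v1}$ the same holds with $0$ and $1$ interchanged. Summing (\ref{eq:relations}) over the $2^j$ words gives $\|G_j-G_{j+1}\|^2\le22\delta_j$. Therefore
\begin{equation}\label{eq:track}
\|G_0-G_D\|\le\eta .
\end{equation}

For a leaf $v$, define $w_{v,b}=\sqrt n\,\rho_vy_{v,0,b}$ and $u_{v,b}=\mathbf 1_{\Omega_v}w_{v,b}$. By (\ref{eq:depth}),
\begin{equation}\label{eq:orth}
\bigl|\langle w_{v,b},w_{v,b'}\rangle-\cf{b=b'}\bigr|\le\delta_D\le\eta .
\end{equation}
With sums now running over the leaves, $G_D=n^{-1/2}\sum_v\chi_h(v)u_{v,b}$. On the other hand, $G_0$ lies in the space $\cW=\rho_\emptyset V$, which does not depend on $h$ or $b$ and has dimension at most $k$. Let $\Pi$ be the orthogonal projection onto $\cW$. By (\ref{eq:track}), $\|(1-\Pi)G_D\|^2\le\eta^2$ for every $h$. Averaging over $h$ and using the orthogonality of the characters gives
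\[
\frac1n\sum_v\|(1-\Pi)u_{v,b}\|^2\le\eta^2 .
\]

The sets $\Omega_v$ are disjoint, and $\|G_0\|^2\ge1-\delta_0$ by (\ref{eq:depth}). Hence
\[
\frac1n\sum_v\|u_{v,b}\|^2=\|G_D\|^2\ge(1-2\eta)^2\ge1-4\eta .
\]
We also have $\|w_{v,b}-u_{v,b}\|^2=\|w_{v,b}\|^2-\|u_{v,b}\|^2$ and $\|w_{v,b}\|^2\le1+\eta$. It follows that, for every $b$,
\begin{equation}\label{eq:defect}
\frac1n\sum_vQ(v,b)\le6\eta,\qquad\text{where}\quad Q(v,b)=\|(1-\Pi)u_{v,b}\|^2+\|w_{v,b}-u_{v,b}\|^2 .
\end{equation}

We now divide the dimensions of $\cW$ among the leaves. The operators $\Pi_v=\Pi\mathbf 1_{\Omega_v}\Pi$ on $\cW$ are positive semidefinite and sum to the identity, so that $\sum_v\tr\Pi_v\le k$. Let $\cW_v$ be the span of the eigenvectors of $\Pi_v$ with eigenvalue at least $1/2$. We claim that
\begin{equation}\label{eq:local}
\dim\cW_v\le2\tr\Pi_v,\qquad\operatorname{dist}(w_{v,b},\cW_v)\le4\sqrt{Q(v,b)} .
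\end{equation}
The first bound is immediate. For the second, let $g=\Pi u_{v,b}$, so that $\|w_{v,b}-g\|\le2\sqrt{Q(v,b)}$. Since $u_{v,b}$ vanishes outside $\Omega_v$,
\[
\tfrac12\operatorname{dist}(g,\cW_v)^2\le\langle g,(1-\Pi_v)g\rangle=\|\mathbf 1_{\Omega_v^c}\,g\|^2\le\|g-u_{v,b}\|^2\le Q(v,b).
\]
This proves (\ref{eq:local}).

By (\ref{eq:defect}) and Markov's inequality, there is a leaf $v$ for which $\tr\Pi_v\le3k/n$ and the average of $Q(v,b)$ over $b$ is at most $18\eta$. At least $J/2$ indices $b$ then have $Q(v,b)\le36\eta$. For these indices, $w_{v,b}$ is within $24\sqrt\eta<1/10$ of $\cW_v$. By (\ref{eq:orth}), their projections onto $\cW_v$ have norm at most $3/2$ and mutual distances at least $1$. Comparing volumes gives $J/2\le4^{\dim\cW_v}\le4^{6k/n}$. Thus
\begin{equation}\label{eq:even}
k\ge\frac{n\log(J/2)}{6\log4}\ge c\,\vep^{-q/(q-p)}\log N .
\end{equation}

\paragraph{Step 6: Proof of items 2 and 3.}
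Apply Steps 4 and 5 with $2^{p+3}\vep$ in place of $\vep$. By (\ref{eq:count}) and (\ref{eq:even}), for either parity there is a random vector $\xi$ that needs at least $c\,\vep^{-\gamma}\log N$ factors at this accuracy. Its entries are bounded by $\vep^{-C}$. By repeating coordinates, we may assume that there are exactly $N$ of them.

Let $\zeta$ be independent of $\xi$, equal to $1$ with probability $1/3$ and to $-1/2$ otherwise. Then $\E\zeta=0$ and $\E\zeta^p\ge1/4$. Apply Step 1 to the centered vector $\zeta\xi/2$. The resulting matrix $X$ is admissible, because $\|x_a\|_q^q\le2^{-q}+\vep\le1$. Suppose that the co-moments of order $p$ of $Y$ are within $\vep$ of those of $X$. They are then within $2\vep$ of those of $\zeta\xi/2$. Hence $2(\E\zeta^p)^{-1/p}Y$ is a model of $\xi$ with error at most $2^{p+3}\vep$. This proves item 2.

For item 3, let $n$ be the least power of two exceeding $8k$. Choose $\vep=cn^{-\theta}$ with $c$ so small that $\eta\le10^{-5}$. Take the data (\ref{eq:tree}) with $J=1$ and $\sigma_1=1$. They form a matrix with $n$ rows. Stacking this matrix on its negative gives an admissible $X$ with the same co-moments of order $p$.

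Suppose that a random $Y$ of rank at most $k$ has expected absolute error at most $\vep$ in every co-moment of order $p$. Define $\Omega_v$, $\Pi$ and $\cW_v$ separately for each realization of $Y$. The derivation of (\ref{eq:defect}) remains valid when every squared norm is also averaged over $Y$. It gives $n^{-1}\sum_v\E\,Q(v,1)\le6\eta$. The assumption on $Y$ also gives $\E\bigl|\|w_{v,1}\|^2-1\bigr|\le\eta$ for each leaf. By Markov's inequality, some realization and some leaf satisfy
\[
\tr\Pi_v\le4k/n,\qquad Q(v,1)\le24\eta,\qquad\|w_{v,1}\|^2\ge1-4\eta .
\]
The bounds (\ref{eq:local}) hold in every realization. The first gives $\cW_v=\{0\}$, since $8k<n$. The second then gives $\|w_{v,1}\|<1/10$, a contradiction. Hence some co-moment has expected absolute error larger than $\vep\ge ck^{-\theta}$, which proves item 3. \hfill$\square$

\begin{remark}\label{th:idio}
Item 2 remains true, with other constants, if the model may add idiosyncratic terms that are centered, have finite $p$th moments, and are independent of each other and of the factors. To see this, repeat every series of the examples $m=\lceil p/\vep\rceil$ times. The idiosyncratic terms do not affect co-moments with distinct indices. Step 4 can be carried out using only such co-moments, by taking distinct copies of $e_i$.

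For even $p$, Jensen's inequality shows that the common part $y_a$ of each series satisfies $\E y_a^p\le1+\vep$. By H\"older's inequality, all co-moments of order $p$ of the common parts are at most $2$ in absolute value. Averaging the common parts over the $m$ copies gives a $k$-factor model of the original example with error at most $\vep+3p^2/m\le C\vep$. Step 5 applies to this model.
\end{remark}

\end{document}
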